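# A Short Proof of the High-Dimensional Classification Threshold for Weighted Distance Weighted Discrimination

Claude

*Autonomous unpublished manuscript*

Qiao, Zhang, Liu, Todd, and Marron (2010) identified the signal level at which weighted Distance Weighted Discrimination (wDWD) passes from failure to success when the dimension grows and the sample sizes stay fixed. We give a short, self-contained proof of their theorem. Completing a square writes the wDWD objective as a constant plus nonnegative terms. A second-moment calculation shows that an explicit centroid rule makes these terms small, so they are also small at the optimum. This determines the direction, the intercept, and the slack variables at once. No simplex geometry, optimality conditions, or continuity theorem for minimizers is needed. The same identity shows how small the penalty parameter can be before the threshold changes.

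KEY WORDS: Centroid rule; Completing the square; High dimension, low sample size; Linear discrimination; Unbalanced data.

## 1. INTRODUCTION

Distance Weighted Discrimination (DWD; Marron, Todd, and Ahn 2007) chooses a hyperplane by minimizing a sum of reciprocal margins. Qiao et al. (2010) attached a weight to each class and studied the resulting classifier in the high-dimensional, low sample-size (HDLSS) limit. Their main result, Theorem 5 of that article, gives an explicit threshold for the distance between the population means. Above it, new observations from both classes are classified correctly with probability tending to one. Below it, one class is misclassified with probability tending to one.

Their proof follows the treatment of unweighted DWD by Hall, Marron, and Neeman (2005), and has four stages. Limits of pairwise distances show that the samples approach two regular simplices. The hyperplane for these simplices is orthogonal to the line through their centroids. A one-dimensional minimization locates it on that line. Finally, a geometric calculation locates the projection of a new observation. The last three stages concern the limiting configuration. To apply them to the fitted classifier, one also needs the minimizer to be stable under perturbation of the data and the slack variables to be negligible. The published proof leaves these two points implicit.

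A second approach works with the dual problem. For the Support Vector Machine (SVM), Nakayama, Yata, and Aoshima (2017) expanded the dual objective, found the asymptotic form of its maximizer, and recovered the classifier from the multipliers. Egashira, Yata, and Aoshima (2021) continued this line of work for DWD and wDWD. These articles also treat bias correction and weaker signals, which we do not consider. For Gaussian data, the asymptotic behavior shared by the DWD and mean difference directions was studied by Bolivar-Cime and Marron (2013).

The present proof replaces the analysis of a limiting problem, primal or dual, by one exact identity, Lemma 1. It is verified by expanding a square. Evaluating it at a single feasible point gives the orthogonality, the position of the hyperplane, the stability of the minimizer, and the disappearance of the slack. The only other input is Chebyshev's inequality for inner products.

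Several ingredients are borrowed. The feasible point is the limiting hyperplane of Hall, Marron, and Neeman (2005) and Qiao et al. (2010). The moment bounds are standard (Ahn et al. 2007; Jung and Marron 2009; Nakayama, Yata, and Aoshima 2017). The identity can be interpreted as a duality gap, for the weighted form of the dual in Marron, Todd, and Ahn (2007), at multipliers that are constant within each class. Our contribution is to use it directly to prove the theorem. No result from these sources is assumed.

Section 2 states the optimization problem and the identity. Section 3 gives the asymptotic results and discusses their hypotheses, and Section 4 concludes. The proofs are in the Appendix, whose first three parts form the whole proof of the main theorem.

## 2. WEIGHTED DWD

### 2.1 Formulation and Normalization

Let $(\mathbf x_i,y_i)\in\mathbb R^d\times\{\pm1\}$, $i=1,\dots,n$, be the training data, with class sizes $n^+,n^-\ge1$ and class weights $w_+,w_->0$. The wDWD rule is the sign of $f(\mathbf x)=\mathbf x'\boldsymbol\omega+b$, where $(\boldsymbol\omega,b,\boldsymbol\xi)$ minimizes

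$$
L=\sum_{i=1}^n w_{y_i}\Big(\frac1{r_i}+C\xi_i\Big)
\quad\text{s.t.}\quad
r_i=y_if(\mathbf x_i)+\xi_i>0,\quad \xi_i\ge0,\quad \|\boldsymbol\omega\|\le1. \tag{1}
$$

Here $C>0$. The hard-margin version is obtained by fixing $\boldsymbol\xi=\mathbf 0$. On a sublevel set of $L$, the $\xi_i$ are bounded, the $r_i$ are bounded away from zero, and $b$ is bounded because both classes are present. Hence a minimizer exists whenever the problem is feasible. Our results hold for any choice of minimizer.

Multiplying both weights by a constant does not affect the solution, so we normalize them to satisfy

$$
p_++p_-=1,\qquad\text{where } p_\pm=(n^\pm w_\pm)^{1/2}.
$$

Write $p_i$ and $n_i$ for the values of $p_\pm$ and $n^\pm$ in the class of observation $i$. Then $w_{y_i}=p_i^2/n_i$.

### 2.2 An Identity for the Objective

Let $\bar{\mathbf x}^+$ and $\bar{\mathbf x}^-$ be the class centroids. When they differ, put

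$$
D=\|\bar{\mathbf x}^+-\bar{\mathbf x}^-\|,\qquad \mathbf u=(\bar{\mathbf x}^+-\bar{\mathbf x}^-)/D.
$$

Taking $D$ as the unit of length, set $\rho_i=r_i/D$, $\zeta_i=\xi_i/D$, and $K=CD^2$.

**Lemma 1.** At every feasible point of (1),

$$
DL-1=(1-\mathbf u'\boldsymbol\omega)+\sum_{i=1}^n\frac1{n_i}\left\{\frac{(\rho_i-p_i)^2}{\rho_i}+(Kp_i^2-1)\zeta_i\right\}. \tag{2}
$$

Once $Kp_\pm^2>1$, every term on the right is nonnegative. The three kinds of terms penalize a direction other than $\mathbf u$, a margin other than $p_iD$, and any use of slack.

## 3. THEORETICAL RESULTS

Throughout, $d\to\infty$ with $n^\pm$ and $w_\pm$ fixed, and limits of random quantities are in probability. A new observation is denoted by $\mathbf x_0$ and its label by $y_0$. All labels are nonrandom.

### 3.1 Projections on the Centroid Direction

**Assumption 1.** The vectors $\mathbf x_0,\mathbf x_1,\dots,\mathbf x_n$ are independent. Those in class $\pm$ are distributed as $\mathbf m^\pm+\mathbf V^\pm(\boldsymbol\Lambda^\pm)^{1/2}\mathbf z^\pm$, where $\mathbf V^\pm$ is orthogonal and $\boldsymbol\Lambda^\pm=\operatorname{diag}(\lambda_1^\pm,\dots,\lambda_d^\pm)$ contains the covariance eigenvalues. Moreover:

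(i) The entries of $\mathbf z^\pm$ are independent, with mean 0, variance 1, and fourth moments at most a constant $M$.

(ii) $\sum_k(\lambda_k^\pm)^2\big/\big(\sum_k\lambda_k^\pm\big)^2\to0$.

(iii) $d^{-1}\sum_k\lambda_k^+\to\sigma^2$, $\;d^{-1}\sum_k\lambda_k^-\to\tau^2$, and $d^{-1}\|\mathbf m^+-\mathbf m^-\|^2\to\mu^2$, where $\sigma,\tau\in(0,\infty)$ and $\mu\in[0,\infty)$.

These are the conditions of Qiao et al. (2010, Assumption 1 and equations 11 and 12), except that we do not need positive definite covariances. The reading of their moment condition is discussed in Section 3.4. Define

$$
s_+=\sigma^2/n^+,\qquad s_-=\tau^2/n^-,\qquad \Delta^2=\mu^2+s_++s_-,
$$

and let

$$
t_i=y_i\,\mathbf u'(\mathbf x_i-\bar{\mathbf x}^{y_i})/D,\qquad i=0,1,\dots,n,
$$

be the signed displacement of $\mathbf x_i$ from its class centroid along $\mathbf u$.

**Lemma 2.** Under Assumption 1,

$$
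D^2/d\to\Delta^2,\qquad t_i\to0\quad(1\le i\le n),\qquad t_0\to-s_{y_0}/\Delta^2.
$$

Thus training points project onto their own centroid, while a new point is displaced toward the other class. The difference arises because the noise of each training point contributes to $\mathbf u$, and the noise of the new point does not.

### 3.2 The Classification Threshold

**Theorem 3.** Suppose Assumption 1 holds. Let $f$ be the wDWD solution for any fixed $C>0$, or the hard-margin solution. Then

$$
\|\boldsymbol\omega-\mathbf u\|\to0,\qquad f(\bar{\mathbf x}^+)/D\to p_+,\qquad f(\bar{\mathbf x}^-)/D\to-p_-, \tag{3}
$$

and

$$
y_0f(\mathbf x_0)/D\to p_{y_0}-s_{y_0}/\Delta^2. \tag{4}
$$

In particular, label the classes so that $\sigma^2/[(n^+)^{3/2}w_+^{1/2}]\ge\tau^2/[(n^-)^{3/2}w_-^{1/2}]$, and put

$$
T=\Big(\frac{n^-w_-}{n^+w_+}\Big)^{1/2}\frac{\sigma^2}{n^+}-\frac{\tau^2}{n^-}.
$$

Then, with probability tending to one:

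1. A new positive observation is classified correctly if $\mu^2>T$.
2. A new positive observation is misclassified if $\mu^2<T$.
3. A new negative observation is classified correctly if $\mu>0$.

The three numbered assertions are Theorem 5 of Qiao et al. (2010). Formula (4) explains them. In units of $D$, the weights give class $y$ a margin $p_y$, and sampling noise removes $s_y/\Delta^2$ of it for a new point. The point is classified correctly when some margin remains.

### 3.3 The Cut-Off Point and the Direction

The limits (3) also yield Corollary 4, equation (13), and Theorem 6 of Qiao et al. (2010).

**Corollary 4.** In the setting of Theorem 3, the wDWD hyperplane is asymptotically orthogonal to the segment from $\bar{\mathbf x}^+$ to $\bar{\mathbf x}^-$, and divides it in the limiting ratio $(n^+w_+/n^-w_-)^{1/2}$. If $\mathbf m^+\ne\mathbf m^-$ for all $d$, the angles that $\mathbf u$ and $\boldsymbol\omega$ make with $\mathbf m^+-\mathbf m^-$ both converge to $\cos^{-1}(\mu/\Delta)$.

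### 3.4 The Role of the Hypotheses

This section is not needed for the proof of Theorem 3.

*3.4.1 The Penalty Parameter.* The original theorem treats $C$ as a constant. In practice it is often taken inversely proportional to a squared distance between observations, and is then of order $1/d$. The same argument applies on this scale.

**Proposition 5.** Suppose Assumption 1 holds, and let $C$ depend on $d$ and on the data so that $CD^2\to\kappa\in(0,\infty]$.

(a) If $\kappa\min(p_+^2,p_-^2)>1$, all conclusions of Theorem 3 hold.

(b) If $p_+<p_-$ and $\kappa p_+^2\le1$, then

$$
\frac{y_0f(\mathbf x_0)}{D}\to p_{y_0}-\frac{s_{y_0}}{\Delta^2}-y_0\,p_-\Big(\frac1{p_+\sqrt\kappa}-1\Big).
$$

The extra term in (b) is unbounded as $\kappa\to0$, so Theorem 3 cannot hold for arbitrary sequences of penalties. Carmichael and Marron (2017) describe a related drift of the SVM intercept under a small penalty.

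*3.4.2 The Moment Condition.* Assumption 1(ii) of Qiao et al. (2010) could be read as bounding the fourth moments of the raw coordinates. Their Chebyshev argument uses those of $\mathbf z^\pm$, as we do. Under the other reading the theorem would be false, as the following example shows.

Take $n^+=n^-=1$, equal weights, $\mathbf m^-=\mathbf 0$, and $\mathbf m^+=(\mu,\dots,\mu)'$ with $0<\mu<1$. In both classes use distinct eigenvalues in $[1,1+1/d]$ and the discrete cosine matrix $\mathbf V$, whose entries are $O(d^{-1/2})$. Then $T=0$. Let the $z_k$ be independent, equal to $\pm\sqrt d$ with probability $1/(2d)$ each, and zero otherwise. The $j$th centered coordinate has fourth moment at most $4(3+d\sum_kv_{jk}^4)=O(1)$.

With limiting probability $e^{-2}(1-e^{-1})$, the positive training point and a new negative point both have $\mathbf z=\mathbf 0$, while the negative training point does not. On this event $D\ge(1-\mu)\sqrt d$, so for large $d$ identity (2) shows that the wDWD hyperplane is the perpendicular bisector of the two training points. The new point is at distance $\mu\sqrt d$ from the positive one and at least $\sqrt d$ from the negative one. It is therefore misclassified.

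## 4. CONCLUSION

The HDLSS threshold for wDWD follows from one algebraic identity and two moment bounds. The identity controls every minimizer of the finite-dimensional problem, including its slack variables, so no limiting configuration has to be constructed or optimized. The geometric description of the hyperplane, which was an input to the original proof, becomes a consequence. As in the original theorem, no assertion is made about the error probability for the positive class when $\mu^2=T$.

## APPENDIX

### Proof of Lemma 1

We have $DL=\sum_i n_i^{-1}(p_i^2/\rho_i+Kp_i^2\zeta_i)$ and $\sum_ip_i/n_i=p_++p_-=1$. Averaging the constraints within each class gives

$$
\sum_{i=1}^n\frac{\rho_i-\zeta_i}{n_i}=\frac{f(\bar{\mathbf x}^+)-f(\bar{\mathbf x}^-)}{D}=\mathbf u'\boldsymbol\omega.
$$

Since $(\rho_i-p_i)^2/\rho_i=\rho_i-2p_i+p_i^2/\rho_i$, the sum in (2) equals $DL-2+\mathbf u'\boldsymbol\omega$. ∎

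### Proof of Lemma 2

Put $\mathbf e_i=\mathbf x_i-E\mathbf x_i$ and $\boldsymbol\delta=\mathbf m^+-\mathbf m^-$. By (ii) and (iii), the eigenvalues of either class satisfy $\sum_k\lambda_k^2=o(d^2)$, and hence $\max_k\lambda_k=o(d)$. By (i),

$$
\operatorname{Var}\|\mathbf e_i\|^2=\operatorname{Var}\sum_k\lambda_kz_k^2\le M\sum_k\lambda_k^2=o(d^2).
$$

For any $\mathbf v$ independent of $\mathbf e_i$ with $E\|\mathbf v\|^2=O(d)$,

$$
E(\mathbf v'\mathbf e_i)^2\le\max_k\lambda_k\cdot E\|\mathbf v\|^2=o(d^2). \tag{A.1}
$$

Chebyshev's inequality now gives $\|\mathbf e_i\|^2/d\to n_is_{y_i}$, $\;\boldsymbol\delta'\mathbf e_i/d\to0$, and $\mathbf e_j'\mathbf e_i/d\to0$ for $j\ne i$. Applying these limits to

$$
\mathbf h=\bar{\mathbf x}^+-\bar{\mathbf x}^-=\boldsymbol\delta+\sum_{j=1}^n y_j\mathbf e_j/n_j,
$$

we obtain

$$
D^2/d=\|\mathbf h\|^2/d\to\Delta^2,\qquad y_i\mathbf h'\mathbf e_i/d\to s_{y_i}\quad(1\le i\le n),\qquad \mathbf h'\mathbf e_0/d\to0.
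$$

The average $\bar{\mathbf e}^{\,y}$ of the training errors in class $y$ therefore also satisfies $y\,\mathbf h'\bar{\mathbf e}^{\,y}/d\to s_y$. The lemma follows because $t_i=y_i\mathbf h'(\mathbf e_i-\bar{\mathbf e}^{\,y_i})/D^2$ for $0\le i\le n$. ∎

### Proof of Theorem 3

By Lemma 2, with probability tending to one we have $D>0$, $Kp_i^2-1\ge1$, and $p_i+t_i>0$ for $1\le i\le n$. We work on this event.

Consider the centroid rule $\boldsymbol\omega=\mathbf u$, $b=p_+D-\mathbf u'\bar{\mathbf x}^+$, $\boldsymbol\xi=\mathbf 0$. It takes the values $\pm p_\pm D$ at $\bar{\mathbf x}^\pm$, so it has $\rho_i=p_i+t_i$ and is feasible. At this point the right side of (2) equals

$$
\varepsilon=\sum_{i=1}^n\frac{t_i^2}{n_i(p_i+t_i)},
$$

which tends to zero by Lemma 2. At a minimizer, the right side of (2) is at most $\varepsilon$ and all its terms are nonnegative. Each term therefore tends to zero. Since

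$$
\|\boldsymbol\omega-\mathbf u\|^2\le2(1-\mathbf u'\boldsymbol\omega)
\qquad\text{and}\qquad
(\sqrt{\rho_i}-\sqrt{p_i})^2\le(\rho_i-p_i)^2/\rho_i,
$$

we get $\|\boldsymbol\omega-\mathbf u\|\to0$, $\rho_i\to p_i$, and $\zeta_i\to0$. Averaging $y_if(\mathbf x_i)/D=\rho_i-\zeta_i$ over each class completes the proof of (3).

For the new observation,

$$
\frac{y_0f(\mathbf x_0)}D=\frac{y_0f(\bar{\mathbf x}^{y_0})}D+t_0+y_0(\boldsymbol\omega-\mathbf u)'\,\frac{\mathbf x_0-\bar{\mathbf x}^{y_0}}D. \tag{A.2}
$$

The last term tends to zero because $E\|\mathbf x_0-\bar{\mathbf x}^{y_0}\|^2=O(d)$ and $D^2/d\to\Delta^2>0$. Thus (3) and Lemma 2 give (4).

Finally, $T=(p_-/p_+)s_+-s_-$, and the labeling convention says that $T\ge0$. After multiplication by $\Delta^2$, the limits in (4) for the two classes are

$$
p_+\Delta^2-s_+=p_+(\mu^2-T),\qquad p_-\Delta^2-s_-=p_-\mu^2+p_+T.
$$

Their signs give the three assertions. ∎

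### Proof of Corollary 4

Orthogonality is the first limit in (3). Since $f$ is affine, its zero divides the segment in the ratio $f(\bar{\mathbf x}^+)/\{-f(\bar{\mathbf x}^-)\}$, which tends to $p_+/p_-$. Applying (A.1) with $\mathbf v=\sqrt d\,\boldsymbol\delta/\|\boldsymbol\delta\|$ gives $\mathbf v'\mathbf h/d\to\mu$. Hence $\mathbf u'\boldsymbol\delta/\|\boldsymbol\delta\|\to\mu/\Delta$. By (3), the same limit holds with $\boldsymbol\omega/\|\boldsymbol\omega\|$ in place of $\mathbf u$. ∎

### Proof of Proposition 5

The proof of Theorem 3 uses $C$ only to bound $Kp_i^2-1$ below by a positive constant, with probability tending to one. This proves (a).

For (b), the expansion in the proof of Lemma 1 gives, for any $a>0$,

$$
DL-2a+a^2=a^2(1-\mathbf u'\boldsymbol\omega)+\sum_{i=1}^n\frac1{n_i}\left\{\frac{(a\rho_i-p_i)^2}{\rho_i}+(Kp_i^2-a^2)\zeta_i\right\}. \tag{A.3}
$$

Take $a=p_+\sqrt K$, so that $a\to a_*=p_+\sqrt\kappa\in(0,1]$. The coefficient of $\zeta_i$ is zero in the positive class. In the negative class it is positive and has a positive limit.

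Choose $\boldsymbol\omega=\mathbf u$ and choose $b$ so that $f(\bar{\mathbf x}^-)/D=-p_-/a_*$. Set $\zeta_i=1/a_*-1$ in the positive class and $\zeta_i=0$ in the negative class. Then $\rho_i=p_i/a_*+t_i$ for every training point. This choice is feasible with probability tending to one, and it makes the right side of (A.3) tend to zero.

At a minimizer, each term on the right of (A.3) therefore tends to zero. Thus $\|\boldsymbol\omega-\mathbf u\|\to0$, and in the negative class $\rho_i\to p_-/a_*$ and $\zeta_i\to0$. It follows that

$$
f(\bar{\mathbf x}^-)/D\to-p_-/a_*,\qquad
f(\bar{\mathbf x}^+)/D=f(\bar{\mathbf x}^-)/D+\mathbf u'\boldsymbol\omega\to1-p_-/a_*.
$$

Both limits lie $p_-(1/a_*-1)$ below those in (3). Substitution in (A.2) proves (b). ∎
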